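# Voting Along the Semi-Smooth Newton Path Finds the True Model Whenever Any Tuning Parameter Does

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-smooth Newton (SSN) algorithm computes the solution path of SCAD, MCP and LASSO regression quickly, but one point of the path must still be chosen. We prove that this choice costs nothing in selection consistency. We study a localized voting criterion that sees only the sequence of model sizes. If, with probability tending to one, some stationary point at some tuning parameter has the true support, then voting selects that support with probability tending to one. This holds for $s$ nonzero coefficients and $n\gtrsim s\log p$ observations, without a minimum signal condition. The noise is arbitrary, and the independent columns may have different unknown distributions from a nonparametric class. In the Gaussian model, under a mild further condition, voting is consistent whenever any selector is, including one that knows the noise level and all coefficient values. No information criterion has either property, whatever its penalty on model size.

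## I. Introduction

This paper concerns the choice of the tuning parameter in sparse regression. The data follow the linear model
$$y=X\beta^\dagger+\varepsilon,\tag{1}$$
where $X=(X_1,\dots,X_p)$ is $n\times p$. The aim is to find the support $\mathcal A$ of $\beta^\dagger$, whose size $s$ is unknown. The usual approach is to solve
$$\min_\beta\ \tfrac12\|y-X\beta\|^2+\sum_{j=1}^pP(\beta_j;\lambda,\gamma)\tag{2}$$
for decreasing $\lambda$, with $P$ the LASSO [2], SCAD [3] or MCP [4] penalty. Shi, Huang, Jiao and Yang [1] do so by a warm-started SSN algorithm. They then apply a voting criterion (VC), which selects the model size that occurs most often on the path. Their convergence theorem is local, and they leave the statistical analysis of the path open.

No way of solving and tuning (2) can succeed outside the event
$$\mathcal O=\{\text{for some }\lambda>0,\text{ some stationary point of (2) has support }\mathcal A\}.\tag{3}$$
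Conditions for a suitably tuned solution to have the right support are given in [5]–[7], and for Newton-type paths in [8], [9]. The suitable $\lambda$ depends on the unknown noise. We ask whether a single data-driven rule is consistent whenever $\Pr(\mathcal O)\to1$.

Existing rules are of three types. The first minimizes an information criterion, such as the extended BIC [10] or HBIC [11]. The second calibrates $\lambda$ from residuals or from comparisons of estimates [12]–[16]. The guarantees for both types require signals that exceed the necessary size by a constant or diverging factor. Sharp leading constants are known in sequence models [17], [18] and in very sparse Gaussian regression [19], but a leading constant does not settle our question. The third type looks for a plateau of the path. It includes VC, which originates in [9], [20], and is related to slope heuristics [21] and random thresholds [22]. We know of no consistency theorem for VC.

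Our contributions are threefold. First, we show that a vote held in a short, data-chosen window of the SSN path is consistent whenever $\Pr(\mathcal O)\to1$ (Theorem 2). Second, in the Gaussian model we characterize the coefficient sequences whose support can be recovered by any method, and show that voting recovers all of them (Theorem 3). Third, we show that every information criterion fails on some of these sequences. When the design distribution is unknown, it also loses an arbitrarily large factor in signal strength (Theorem 4).

The proofs use the restricted solution of the primal-dual witness method [5] and leave-one-out arguments in the style of [23], [24]. The main new ingredient is that the expected number of missed signals is nearly log-convex in $\lambda$, whatever the coefficients are. This forces the plateaus just above the true one to be shorter than it.

Section II describes the algorithm and the scores along its path. Section III states the main results, Section IV gives examples, and Section V concludes. Proofs are in the Appendix.

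## II. Semi-Smooth Newton Path and Local Voting

### A. Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms and $\bar\Phi$ for the standard normal tail. Put
$$G=X^TX,\quad L=\log p,\quad \sigma=\|\varepsilon\|/\sqrt n,\quad \Lambda=\sigma\sqrt L,\quad z=\beta^\dagger+X^T\varepsilon .$$
Indices in $\mathcal A$ are *signals* and the others are *nulls*. Fix $K\ge1$, $\theta\in(0,1)$ and the penalty. Constants $c,C$ depend only on these. Everything else may vary with $p$, and $p\to\infty$.

- **(A1)** The columns are independent and $E\|X_j\|^2=1$. Each $\sqrt nX_j$ has a density $e^{-V_j}$ on $\mathbb R^n$, with $V_j$ even and $K^{-1}I\preceq\nabla^2V_j\preceq KI$.
- **(A2)** The noise $\varepsilon$ is any fixed nonzero vector, and $\|\beta^\dagger\|_\infty\le p^K\sigma$.
- **(A3)** The cap $m$ on the model size satisfies $m\to\infty$, $1\le s\le m\le p^\theta$ and $n\ge\max(C_0mL,L^4)$, where $C_0$ is a large constant.

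Under (A1), a function $f$ of the columns that is 1-Lipschitz in Frobenius norm satisfies [25]
$$\operatorname{Var}f\le K/n,\qquad \Pr(|f-Ef|>x)\le2e^{-nx^2/(2K)}.\tag{4}$$
An event is *negligible* if its probability is $O(p^{-A})$, where $A\ge20$ is a constant fixed in Section II-D. If $v$ is independent of $X_j$, then outside a negligible event
$$|X_j^Tv|\le C\sqrt{L/n}\,\|v\|.\tag{5}$$
After enlarging $C$, this holds for polynomially many pairs $(j,v)$ at once.

The proofs use a small constant $\delta$, chosen after all constants $c,C$, and a constant multiple $m'$ of $m$, fixed in Appendix D. We choose $C_0$ last, so that $mL/n\le\delta^2$ and, outside a negligible event,
$$\|G_{BB}-I\|\le\delta\quad\text{whenever }|B|\le4m'.\tag{6}$$
This follows from (4), applied to $\|Xv\|$, by the usual net argument [26].

### B. Optimality Conditions and the Newton Step

Let $T_\lambda$ be the thresholding function of the penalty, applied coordinatewise. It is odd and piecewise linear, and it vanishes exactly on $[-\lambda,\lambda]$. Its slopes lie in $[0,\kappa]$, and
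$$|T_\lambda(x)-x|\le\lambda,\qquad|T_\lambda(x)-T_{\lambda'}(x)|\le\kappa|\lambda-\lambda'|.\tag{7}$$
One may take $\kappa=1$ for the LASSO, $\gamma/(\gamma-1)$ for MCP and $\gamma/(\gamma-2)$ for SCAD. The stationary points of (2) are the roots of the KKT equation
$$\beta=T_\lambda(u(\beta)),\qquad u(\beta)=\beta+X^T(y-X\beta)=z+(I-G)(\beta-\beta^\dagger).\tag{8}$$
The SSN step of [1] maps $\beta$ to the solution $\beta^+$ of
$$\beta^+=T_\lambda(u(\beta))+D\,(u(\beta^+)-u(\beta)).\tag{9}$$
Here $D$ is the diagonal matrix of slopes of $T_\lambda$ at $u(\beta)$. It is zero outside the active set $\{j:|u_j(\beta)|>\lambda\}$.

### C. Solution Path and Voting Rule

For real $t$, put $\lambda_t=e^{-t/L}$ and $\Delta_t=\lambda_t/L$. Take integers $W\to\infty$ with $W=o(\sqrt L)$.

**Algorithm 1 (SSN with local voting).**

1. Set $\beta_t=0$ and $A_t=\emptyset$ for all integers $t$ with $\lambda_t\ge\|X^Ty\|_\infty$.
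2. For each later integer $t$, take $J=\lceil\log m\rceil$ steps (9) at $\lambda_t$, starting from $\beta_{t-1}$. Call the result $\beta_t$ and its active set $A_t$. Stop once $|A_t|>m$.
3. Let $t^*$ be the last index with $|A_t|=|A_{t-1}|$.
4. Find the most frequent size $|A_t|$ in the window $t^*-W<t\le t^*$. Output the first set $\hat{\mathcal A}$ of that size in the window.

The essential change from [1] is that only the window takes part in the vote. Proposition 1 shows why this is needed.

### D. Scores Along the Restricted Path

For a fixed vector $r$, let $Q_{j,r}(x)=\Pr(X_j^Tr>x)$.

**Lemma 1.** *Let $\|r\|/\sqrt n\in[\sigma/2,2\sigma]$ and $Q=Q_{j,r}$.*

*(a) $cx_+/\sigma^2\le-(\log Q)'(x)\le C(\sigma+x_+)/\sigma^2$ for all $x$.*

*(b) $\log Q(x)+2Kx^2/\sigma^2$ is convex.*

*(c) $Q(x-a)\le e^{Ca\sqrt L/\sigma}Q(x)+p^{-A}$ for all $x$ and $0\le a\le\sigma$.*

*Proof.* See Appendix A.

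Part (a) gives $ce^{-Cx^2/\sigma^2}\le Q(x)\le e^{-cx^2/\sigma^2}$ for $x\ge0$. So there are constants $c_1,C_1$ such that $\sum_{j\notin\mathcal A}2Q_{j,r}(\lambda)$ is at least $p^{(1+\theta)/2}$ for $\lambda\le2c_1\Lambda$, and at most $1/p$ for $\lambda\ge C_1\Lambda/2$. Fix $A$ so that $Q(2C_1\Lambda)\ge p^{2-A}$. Put
$$\mathcal R=\{t\in\tfrac14\mathbb Z:\ c_1\Lambda\le\lambda_t\le C_1\Lambda\},\qquad\bar\lambda=p^{K+1}\sigma .$$
By (5) and (6), $\|X^Ty\|_\infty\le\bar\lambda/e$ outside a negligible event.

Let $\mathcal E$ be the set of $X_{\mathcal A}$ with $\|G_{\mathcal{AA}}-I\|\le\delta$ and $\|X_{\mathcal A}^T\varepsilon\|\le C\sigma\sqrt{s+L}$. Its complement is negligible. On $\mathcal E$, the map in (8) restricted to the coordinates in $\mathcal A$ is a contraction. Call its fixed point $b(\lambda)$, and set $b(\lambda)=\beta^\dagger$ off $\mathcal E$. Define
$$r(\lambda)=y-Xb(\lambda),\qquad w(\l\ambda)=u(b(\lambda)).$$

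For a signal $j$, let $r^j(\lambda)$ be the corresponding residual in the model with $X_j$ and $\beta_j^\dagger$ deleted. For a null $j$, let $r^j=r$. In both cases $r^j$ is independent of $X_j$. Put $\zeta_j(\lambda)=\beta_j^\dagger+X_j^Tr^j(\lambda)$, so that $\zeta_j=w_j$ for nulls.

**Lemma 2.** *(a) On $\mathcal E$,*
$$\|b(\lambda)-\beta^\dagger\|\le2\|T_\lambda(\beta^\dagger)-\beta^\dagger\|+C\sigma\sqrt{s+L},$$
$$\|r(\lambda)-\varepsilon\|\le C\sqrt s(\lambda+\Lambda),\qquad\|r(\lambda)-r(\lambda')\|\le C\sqrt s|\lambda-\lambda'|.$$
*In particular, $\|r(\lambda)\|/\sqrt n=(1+O(\delta))\sigma$ for $\lambda\le C_1\Lambda$.*

*(b) Outside a negligible event, for all $j$ and $\lambda\le\bar\lambda$,*
$$\|r(\lambda)-r^j(\lambda)\|\le C(\lambda+\Lambda),\qquad|w_j(\lambda)-z_j|\le C\delta(\lambda+\Lambda).$$

*(c) Outside the same event, if $c_1\Lambda\le\lambda_t\le\bar\lambda$ and $t'\ge t+\frac14$, then $|w_j(\lambda_{t'})-\zeta_j(\lambda_t)|$ and $|w_j(\lambda_t)-\zeta_j(\lambda_{t'})|$ are at most $(\lambda_t-\lambda_{t'})/4$.*

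*Proof.* See Appendix B.

Say that $j$ is *on* at time $t$ if $|\zeta_j(\lambda_t)|>\lambda_t$, and *off* otherwise. In part (c) we have $\lambda_t-\lambda_{t'}\ge\Delta_t/5$. Therefore
$$\begin{aligned}j\text{ on at }t&\ \Rightarrow\ |w_j(\lambda_{t'})|>\lambda_{t'}+\Delta_{t'}/7,\\ j\text{ off at }t'&\ \Rightarrow\ |w_j(\lambda_t)|\le\lambda_t-\Delta_t/7.\end{aligned}\tag{10}$$
Let $U(t)$ count the nulls that are on, and $N(t)$ the signals that are off. Their approximate means are the following functions of $X_{\mathcal A}$:
$$F(t)=\sum_{j\notin\mathcal A}2Q_{j,r(\lambda_t)}(\lambda_t),\qquad M(t)=\frac1p+\sum_{j\in\mathcal A}Q_{j,r(\lambda_t)}(|\beta_j^\dagger|-\lambda_t).$$

**Lemma 3.** *There is a fixed matrix in $\mathcal E$ at which $F,M$ take values $\bar F,\bar M$ with the following properties on $\mathcal R$.*

*(a) With probability at least $1-p^{-8}$, $X_{\mathcal A}\in\mathcal E$ and both $F(t)/\bar F(t)$ and $M(t)/\bar M(t)$ equal $1+O(L^{-1/2})$ for all $t$.*

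*(b) $e^c\le\bar F(t+\frac14)/\bar F(t)\le C$ and $\bar M(t-1)\le C\bar M(t)$.*

*(c) $EN(t)=(1+O(L^{-1/2}))\bar M(t)+O(1/p)$ and $\operatorname{Var}N(t)\le C\bar M(t)+C\bar M(t)^2/\sqrt L$.*

*(d) Let $t_0$ be the first integer in $\mathcal R$ with $\bar F(t_0)\ge1$, and put $\mu_k=\bar M(t_0-k)$. Uniformly over integers $0<k<l\le2W$ with $\mu_k\ge\mu_0$,*
$$\log\frac{\mu_l}{\mu_k}\ge\frac{l-k}{2k}\log\frac{\mu_k}{\mu_0}-o(1).$$

*Proof.* See Appendix C.

## III. Convergence, Selection Consistency and Optimality

### A. Convergence and Computational Complexity

Voting must examine levels below the true model, where false positives enter. The first theorem follows the algorithm through these levels.

**Theorem 1.** *Under (A1)–(A3), with probability tending to one, all Newton systems in Algorithm 1 are nonsingular and the algorithm stops after $O(L^2)$ levels. At each level, (8) has exactly one root with at most $m'$ nonzero entries, and every Newton step at least halves the distance to it.*

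*Proof.* See Appendix D.

The procedure thus takes $O(L^2\log m)$ Newton steps, each costing $O(np+nm^2)$ operations.

### B. Selection Consistency

**Theorem 2.** *Assume (A1)–(A3), with the LASSO, SCAD or MCP penalty. Then*
$$\Pr(\mathcal O)\to1\quad\Longrightarrow\quad\Pr(\hat{\mathcal A}=\mathcal A)\to1 .$$

*Proof.* See Appendix E.

**Remark 1.** The theorem covers every sequence of instances, so it is uniform. Fix the sequences $m$ and $W$. For each $\eta>0$ there is $\eta'>0$ such that, for large $p$, $\Pr(\mathcal O)\ge1-\eta'$ implies $\Pr(\hat{\mathcal A}=\mathcal A)\ge1-\eta$. By conditioning, the theorem then extends to any random noise independent of $X$ that satisfies (A2) with probability tending to one.

### C. Optimality Among All Selectors

In the *Gaussian model*, the entries of $X$ are independent $N(0,1/n)$ and $\varepsilon\sim N(0,\sigma_0^2I)$ is independent of $X$. Put $q_k=\bar\Phi^{-1}(1/k)$.

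**Theorem 3.** *In the Gaussian model, assume (A3) and $\|\beta^\dagger\|_\infty\le p^K\sigma_0/2$. Assume also one of the following:*

- *$n\ge sL^2$;*
- *the penalty is MCP and $n\ge p^\alpha$ for a fixed $\alpha>(\gamma-1)^2$, on which $C_0$ may depend.*

*Then these statements are equivalent.*

*(i) Algorithm 1 is consistent.*

*(ii) Some selector that knows $\sigma_0$ and the list of coefficient values is consistent when their positions are uniformly random.*

*(iii) The coefficients satisfy*
$$\sum_{j\in\mathcal A}\bar\Phi\big(|\beta_j^\dagger|/\sigma_0-q_p\big)\to0.\tag{11}$$

*Proof.* See Appendix F.

The selector in (ii) may use unlimited computation. The second alternative is available for every $\alpha>0$, by taking $\gamma<1+\sqrt\alpha$. It gives optimality with a sample size of order $s\log p$.

### D. Discussion with Information Criteria and Global Voting

Let $\mathrm{RSS}(B)$ be the least squares residual sum of squares of a model $B$. An *information criterion* minimizes
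$$\mathrm{RSS}(B)+\mathrm{pen}_p(|B|)\qquad\text{or}\qquad n\log\mathrm{RSS}(B)+\mathrm{pen}_p(|B|).$$
The function $\mathrm{pen}_p$ is deterministic and otherwise arbitrary. The candidates may be any family containing the path models of size at most $m$.

**Theorem 4.** *Let $n=\lceil p^{3/4}\rceil$ and $m=2\lfloor p^{1/4}\rfloor$. Fix any information criterion.*

*(a) It is inconsistent for some coefficient sequence in the Gaussian model with $\sigma_0=1$.*

*(b) For each $K\ge16$, it is inconsistent for some sequence satisfying (A1) and (A3), with $\sigma\to1$ in probability and all nonzero coefficients at least $\sqrt{KL}$.*

*Algorithm 1 is consistent for all these sequences.*

*Proof.* See Appendix G.

The original VC counts votes over the whole path. Order the scores as $|z|_{(1)}\ge|z|_{(2)}\ge\cdots$, and put $\Gamma_k=\log(|z|_{(k)}/|z|_{(k+1)})$.

**Proposition 1.** *Fix $\eta>0$. Assume (A1)–(A3) with $C_0=C_0(\eta)$ large, and $\Pr(\mathcal O)\to1$. With probability tending to one, each size $1\le k\le s$ occurs between $L(\Gamma_k-\eta)$ and $L(\Gamma_k+\eta)$ times on the path. Each larger size occurs at most $\eta L$ times.*

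*Proof.* See Appendix H.

So the original VC finds $s$ if $\Gamma_s>2\eta+\max(0,\Gamma_1,\dots,\Gamma_{s-1})$. It fails if $\Gamma_k>\Gamma_s+2\eta$ for some $k<s$.

## IV. Examples

*Equal coefficients.* Let $s\asymp p^\vartheta$ coefficients equal $a$, with $0<\vartheta<\theta$. Condition (11) becomes $\sqrt L\,(a/\sigma_0-q_p-q_s)\to\infty$. Its leading term is the boundary $a\approx\sigma_0(\sqrt{2\log p}+\sqrt{2\log s})$ of [17], [18]. Voting succeeds however slowly the margin diverges.

*Dependent observations.* Let $X_j\sim N(0,\Omega_j/n)$, where $\Omega_j$ has trace $n$ and spectrum in $[1/K,K]$. The null score $z_j$ has variance $\varepsilon^T\Omega_j\varepsilon/n$. This varies with $j$ and is not determined by the residual norm. Theorem 2 applies without any estimate of the $\Omega_j$.

*Two scales.* In the Gaussian model, take two coefficients $4\sigma_0\sqrt L$ and $100\sigma_0\sqrt L$. Then $\Gamma_1\to\log25$ and $\Gamma_2\to\log\sqrt8$. The original VC selects one variable, while Algorithm 1 selects both.

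## V. Conclusion

For the designs considered, local voting along the SSN path is consistent whenever the best choice of tuning parameter is. Under the conditions of Theorem 3, it is consistent whenever exact recovery is possible at all.

Three questions remain. First, the proofs need independent columns, so they do not cover the autoregressive designs simulated in [1]. Second, we use $\lceil\log m\rceil$ Newton steps per level, whereas [1] reports that one step often suffices. Third, the results are asymptotic. We have not optimized $C_0$ or tested the window numerically.

## Appendix

### A. Proof of Lemma 1

Put $\nu=\|r\|/\sqrt n$. The variable $X_j^Tr$ has an even density $e^{-\varphi}$. Marginals of log-concave functions are log-concave [27], so $\varphi(x)-x^2/(2K\nu^2)$ is convex. Integrals of log-convex functions are log-convex by Hölder's inequality, so $Kx^2/(2\nu^2)-\varphi(x)$ is convex. Hence $x/(K\nu^2)\le\varphi'(x)\le Kx/\nu^2$ for $x\ge0$.

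The reciprocal of $-(\log Q)'(x)$ is $\int_0^\infty e^{\varphi(x)-\varphi(x+v)}dv$. It is at most $1/\varphi'(x)$ for $x>0$. For all $x$ it is at least
$$\int_0^\infty e^{-Kx_+v/\nu^2-Kv^2/(2\nu^2)}dv\ge\frac{c\sigma^2}{\sigma+x_+}.$$
This proves (a). Hölder's inequality applied to $Q(x)=\int_0^\infty e^{-\varphi(x+v)}dv$ proves (b).

For (c), if $x-a\ge C\Lambda$ then $Q(x-a)\le p^{-A}$. Otherwise, integrate the upper bound in (a) over $[x-a,x]$. ∎

### B. Proof of Lemma 2

From $b_{\mathcal A}=T_\lambda(w_{\mathcal A})$, (7) and (8),
$$\|b-\beta^\dagger\|\le\|T_\lambda(\beta^\dagger)-\beta^\dagger\|+\kappa\|X_{\mathcal A}^T\varepsilon\|+\kappa\delta\|b-\beta^\dagger\|,$$
$$\|b(\lambda)-b(\lambda')\|\le\kappa\sqrt s|\lambda-\lambda'|+\kappa\delta\|b(\lambda)-b(\lambda')\|.$$
Since $\|T_\lambda(\beta^\dagger)-\beta^\dagger\|\le\lambda\sqrt s$ and $sL/n\le\delta^2$, part (a) follows. Its residual bounds are trivial off $\mathcal E$, and they also hold for $r^j$.

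Apply (5) to $r^j(\lambda)-\varepsilon$ and $r^j(\lambda)-r^j(\lambda')$ on a net of $[0,\bar\lambda]$ with spacing $\sigma/p^2$. Interpolating by (a) gives, for all $j,\lambda,\lambda'$,
$$|\zeta_j(\lambda)-z_j|\le C\delta(\lambda+\Lambda),\qquad|\zeta_j(\lambda)-\zeta_j(\lambda')|\le C\delta|\lambda-\lambda'|+\sigma/p.\tag{12}$$

Now let $j$ be a signal and $B=\mathcal A\setminus\{j\}$. By (4), outside a negligible event,
$$|G_{jj}-1|\le C\sqrt{L/n},\qquad\|G_{Bj}\|^2\le C(s+L)/n,\qquad|X_j^T\varepsilon|\le C\Lambda .$$
Extend the fixed point $b^j$ of the deleted model by $b^j_j=\beta_j^\dagger$. Then $u_j(b^j)=\zeta_j$ and $b^j_B=T_\lambda(u(b^j))_B$. Subtracting the two fixed point equations, $v=b-b^j$ satisfies $\|v_B\|\le2\kappa\|G_{Bj}\||v_j|$. Consequently, for large $p$,
$$|w_j-\zeta_j|=|((I-G)v)_j|\le\big(|1-G_{jj}|+2\kappa\|G_{Bj}\|^2\big)|v_j|\le C\delta|v_j|/L .$$
Also $|v_j|\le\lambda+|w_j-\zeta_j|+|\zeta_j-\beta_j^\dagger|$, so $|v_j|\le C(\lambda+\Lambda)$. We obtain
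$$\|r-r^j\|\le C(\lambda+\Lambda),\qquad|w_j-\zeta_j|\le C\delta(\lambda+\Lambda)/L.$$
With (12), this proves (b). It also bounds both quantities in (c) by $C\delta(\lambda_t-\lambda_{t'})$, because $\lambda_t-\lambda_{t'}\ge\lambda_t/(5L)$ and $\lambda_t\ge c_1\Lambda$. ∎

### C. Proof of Lemma 3

For fixed $r,r'$ and $a\ge C\sqrt{L/n}\|r-r'\|$, inequality (5) gives
$$Q_{j,r'}(x)\le Q_{j,r}(x-a)+O(p^{-A}).\tag{13}$$
For two residuals $r(\lambda),r(\lambda')$ on one path, Lemma 2(a) allows $a=|\lambda-\lambda'|/5$. If instead $\|r-r'\|\le C\Lambda$, then $n\ge L^4$ allows $a=C\sigma/L$. In that case Lemma 1(c) gives
$$Q_{j,r'}(x-C\sigma/L)\le(1+CL^{-1/2})Q_{j,r}(x)+O(p^{-A}).\tag{14}$$

*(a)* Take $X_{\mathcal A},X'_{\mathcal A}\in\mathcal E$ at Frobenius distance $h$, and let $\lambda\le C_1\Lambda$. At the fixed point $b'$ for $X'_{\mathcal A}$, the two score maps differ on $\mathcal A$ by at most
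$$h(\|\varepsilon\|+4\|b'-\beta^\dagger\|)\le C\sigma\sqrt n\,h.$$
The contraction property therefore gives $\|r-r'\|\le C\sigma\sqrt n\,h$.

Any two events of probability at least $p^{-11}$ are within distance $C\sqrt{L/n}$ of each other. To see this, apply (4) to the distance from one of them. So, if they are subsets of $\mathcal E$, they contain points to which (14) applies.

It follows that, conditionally on $\mathcal E$, the upper and lower $p^{-10}$-quantiles of $M(t)$ have ratio $1+O(L^{-1/2})$. The same holds for $F(t)$. The additive errors are absorbed because $M\ge1/p$ and each term of $F$ is at least $p^{2-A}$. Take a union bound over the $O(L)$ times in $\mathcal R$, and choose any matrix in the resulting event.

*(b)* Use (13) along the path of the fixed matrix. A quarter step lowers $\lambda$ by an amount of order $\Lambda/L$. At these levels, $-(\log Q)'$ has order $L/\Lambda$ by Lemma 1(a). This gives both bounds for $\bar F$. Lemma 1(c) gives the bound for $\bar M$.

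*(c)* Write $\lambda=\lambda_t$ and $\pi_j(r)=Q_{j,r}(|\beta_j^\dagger|-\lambda)$. By symmetry and Lemma 1(a),
$$\Pr(j\text{ off}\mid r^j)=\pi_j(r^j)-Q_{j,r^j}(|\beta_j^\dagger|+\lambda)=(1+O(p^{-c}))\pi_j(r^j).$$
Lemma 2(b) and (14) let us replace $r^j$ by $r$. Summing over signals and using (a) gives the mean.

For distinct signals $i,j$, let $r^{ij}$ be the residual with both deleted. Lemma 2(b), applied to the model without $j$, gives $\|r^j-r^{ij}\|\le C\Lambda$ outside a negligible event. This difference is independent of $X_j$. By (5), therefore,
$$|\zeta_j-\beta_j^\dagger-X_j^Tr^{ij}|\le C\sigma/L$$
outside a negligible event, and likewise for $i$. The columns $X_i,X_j$ are independent given $r^{ij}$. Hence (14) yields
$$\Pr(i,j\text{ both off})\le(1+CL^{-1/2})E[\pi_i(r)\pi_j(r)]+O(p^{-A}).$$
By (a) and $1/p\le M\le p$, we get $E[N(N-1)]\le(1+CL^{-1/2})\bar M^2$. The variance bound follows.

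*(d)* Let $x_0<x_1<x_2$ be the levels at times $t_0$, $t_0-k$ and $t_0-l$. Freeze the residual of the fixed matrix at $x_1$, and define
$$f(x)=\log\Big(\frac1p+\sum_{j\in\mathcal A}Q_{j,r(x_1)}(|\beta_j^\dagger|-x)\Big).$$
Sums of log-convex functions are log-convex. So $f(x)+2Kx^2/\sigma^2$ is convex by Lemma 1(b). With $a=1.2(x_1-x_0)$ and $a'=0.8(x_2-x_1)$, this gives
$$f(x_1+a')-f(x_1)\ge\frac{a'}a\big(f(x_1)-f(x_1-a)\big)-\frac{2Ka'(a+a')}{\sigma^2}.$$
The last term is $O(W^2/L)=o(1)$, and $(l-k)/(2k)\le a'/a\le CW$. Moreover $f(x_1)=\log\mu_k$, while (13) gives
$$f(x_1-a)\le\log\mu_0+O(1/p),\qquad f(x_1+a')\le\log\mu_l+O(1/p).$$
Substitution proves (d). ∎

### D. Proof of Theorem 1

*Null scores.* Put $E_t=\Delta_t^{-2}\sum_{j\notin\mathcal A}(|w_j(\lambda_t)|-\lambda_t)_+^2$. Condition on a matrix $X_{\mathcal A}$ in the event of Lemma 3(a). The null scores are then independent. For $t\in\mathcal R$ and $x\ge0$, Lemma 1(a) gives
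$$\Pr(|w_j|>\lambda_t+x\Delta_t)\le e^{-cx}\Pr(|w_j|>\lambda_t).$$
So $E_t$ has mean and variance at most $CF(t)$. Also $U(t)$ has mean $F(t)$ and variance at most $F(t)$. Fix a small constant $\eta_0$. By Chebyshev's inequality,
$$|U(t)-\bar F(t)|\le\eta_0\bar F(t),\qquad E_t\le C\bar F(t)\tag{15}$$
except with probability $C/\bar F(t)$.

Let $t_1$ be the first integer with $\bar F(t_1-1)\ge4m$. Then $t_1+1\in\mathcal R$ and $\bar F(t_1+1)\le Cm$. With probability tending to one, (15) holds at $t_1-1$, $t_1$ and $t_1+1$. Lemma 2(c) and (10) then give, for all integers $t\le t_1$ with $\lambda_t\le\bar\lambda$,
$$E_t\le E_{t_1}\le C_2m,\qquad\#\{j\notin\mathcal A:|w_j(\lambda_t)|>\lambda_t-\Delta_t/7\}\le U(t_1+1)\le C_2m .$$
Set $m'=(C_2+2)m$.

Fix such a $t$ and drop it from the notation. Say that $\beta$ *displaces* $j$ if $|u_j(\beta)-w_j|>\Delta/8$. Suppose that $\beta$ is $m'$-sparse and $\|\beta-b\|\le C\sqrt m\Delta$. Applying (6) to any set of at most $m+1$ displaced indices shows that their number is at most
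$$64\delta^2\|\beta-b\|^2/\Delta^2\le m.\tag{16}$$
The active set of $\beta$ thus has at most $s+C_2m+m\le m'$ elements.

*The sparse root.* Consider the closed set of $m'$-sparse vectors with $\|\beta-b\|\le2\kappa\sqrt E\Delta$. On this set, $\beta\mapsto T_\lambda(u(\beta))$ has $m'$-sparse values, so it is $\kappa\delta$-Lipschitz by (6). It moves $b$ by at most $\kappa\sqrt E\Delta$. It therefore maps the set into itself and has a fixed point $\hat\beta_t$.

By (6) and (7), two $m'$-sparse roots at levels $\lambda,\lambda'$ differ by at most $2\kappa\sqrt{2m'}|\lambda-\lambda'|$. In particular, $\hat\beta_t$ is unique.

*Newton steps.* Suppose inductively that $\beta_{t-1}$ is $m'$-sparse and within $\Delta_{t-1}$ of $\hat\beta_{t-1}$. This holds initially, when both vanish. Then $\|\beta_{t-1}-\hat\beta_t\|\le C_3\sqrt m\Delta$ for a constant $C_3\ge1$.

Any $m'$-sparse $\beta$ this close to $\hat\beta_t$ has at most $m'$ active indices. Its Newton system is nonsingular because $\kappa\delta<1$. Write $u,u^+,\hat u$ for the scores of $\beta,\beta^+,\hat\beta_t$. Then
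$$\beta^+-\hat\beta_t=[T_\lambda(u)-T_\lambda(\hat u)-D(u-\hat u)]+D(u^+-\hat u).$$
The bracket is at most $\kappa|u-\hat u|$ coordinatewise, and all terms are supported on at most $2m'$ indices. Hence (6) gives $\|\beta^+-\hat\beta_t\|\le2\kappa\delta\|\beta-\hat\beta_t\|$. Take $2\kappa\delta\le1/(eC_3)$. After $J$ steps, $\|\beta_t-\hat\beta_t\|\le\Delta$, which completes the induction.

*The computed models.* By (16), the number $D_t$ of indices displaced by $\beta_t$ satisfies
$$D_t\le\min\{m,\ C\delta^2(E_t+1)\}.\tag{17}$$
In particular, $D_t=0$ if $E_t=0$. By (10), we have the following rule.

> **(R)** Apart from $D_t$ indices, $A_t$ contains every index that is on at a time in $\mathcal R$ no later than $t-\frac14$. It contains no index that is off at a time no earlier than $t+\frac14$.

If the algorithm reaches $t_1$, then $|A_{t_1}|\ge U(t_1-1)-m>m$. So it stops by $t_1$, after $O(L\log(\bar\lambda/\Lambda))=O(L^2)$ levels. ∎

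### E. Proof of Theorem 2

We show that $\Pr(\mathcal O)\to1$ implies $\mu_0\to0$, and that $\mu_0\to0$ implies consistency.

*Step 1: necessity of $\mu_0\to0$.* Suppose $\mu_0\ge\eta>0$ along a subsequence. Lemma 3(c) gives
$$\Pr(N(t_0)\ge1)\ge(EN(t_0))^2/E[N(t_0)^2]\ge c(\eta).$$
This event depends only on $X_{\mathcal A}$. Given a matrix in the event of Lemma 3(a), we have $U(t_0-1)\ge1$ with probability at least $1-e^{-F(t_0-1)}\ge c$.

Suppose both events occur, together with the conclusions of Lemma 2. A root of (8) with support $\mathcal A$ must equal $b(\lambda)$. For real $t\ge t_0-\frac12$, (10) gives a null with $|w_j|>\lambda_t$, so $b(\lambda_t)$ is not a root. For $t\le t_0-\frac12$, some signal has $b_j(\lambda_t)=0$. This follows from (10) if $\lambda_t\le\bar\lambda$, and $b=0$ otherwise. So $\mathcal O$ fails with probability bounded away from zero.

From now on assume $\mu_0\to0$, and put $a=\log(1/\mu_0)$. Fix a large integer $d$. The statements below hold together with probability at least $1-Ce^{-cd}-o(1)$.

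*Step 2: the true plateau.* Let $g$ be the first integer in $[1,W]$ with $\mu_g\ge e^{-a/100}$, or $g=W$ if there is none. Lemma 3(b) shows that $g\to\infty$ and $\mu_g\le Ce^{-a/100}\to0$. By Markov's inequality, $N(t_0-g)=0$ and $U(t_0-d+\frac14)=0$.

Then $E_t=D_t=0$ for $t\le t_0-d$, and (R) gives
$$A_{t_0-k}\subseteq\mathcal A\quad(k\ge d),\qquad A_{t_0-k}=\mathcal A\quad(d\le k<g).\tag{18}$$
In particular, the algorithm has not stopped by time $t_0-d$.

*Step 3: below the plateau.* The numbers $\bar F(t)$ grow geometrically. So (15) holds for all $t\in\mathcal R$ with $t\ge t_0+d$, except with probability $Ce^{-cd}$. For integers $t_0+d<t\le t_1$, rule (R) gives
$$|A_t|-|A_{t-1}|\ge U(t-\tfrac14)-U(t-\tfrac34)-D_t-D_{t-1}\ge(c-C\eta_0-C\delta^2)\bar F(t)>0 .$$
Here we used Lemma 3(b), (15) and (17). Together with (18), this proves $|t^*-t_0|\le d$.

*Step 4: above the plateau.* We claim that a size other than $s$ occurs at most $g/2+d+1$ times among $A_{t_0-k}$, $d\le k<W+d$. If $g=W$, this follows from (18).

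Otherwise $\log(\mu_g/\mu_0)\ge0.99a$. Lemma 3(d), with middle point $g$, gives
$$\log(\mu_k/\mu_0)\ge ak/(3g)\qquad(g\le k\le2W).$$
Put $h=\lfloor g/4\rfloor$ and $l_i=g+ih$. A second use of Lemma 3(d), with middle point $l_i$, gives
$$\log(\mu_{l_{i+1}}/\mu_{l_i})\ge ah/(6g)-o(1)\ge a/50$$
as long as $l_{i+1}\le2W$. Hence $\mu_{l_i}\ge e^{(2i-1)a/100}$.

By Lemma 3(c), all counts $N(t_0-l_i)$ with $i\ge1$ lie in $[\mu_{l_i}/2,\,3\mu_{l_i}/2]$, except with probability
$$C\sum_{i\ge1}\mu_{l_i}^{-1}+CW/\sqrt L=o(1).$$
Since $N(t_0-l_0)=0$, these counts increase strictly in $i$. If $d\le k<l_i$ and $k'>l_{i+1}$, then (R) gives
$$|A_{t_0-k}|\ge s-N(t_0-l_i)>s-N(t_0-l_{i+1})\ge|A_{t_0-k'}|.$$
So equal sizes at $g\le k<k'<W+d$ require $k'-k\le2h$. This proves the claim.

*Step 5: the vote.* The window contains all times $t_0-k$ with $d\le k<g-d$. It contains none with $k\ge W+d$, and at most $2d$ with $k<d$. So the size $s$ receives at least $g-2d$ votes, and any other size at most $g/2+3d+1$.

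As $g\to\infty$, the size $s$ wins. Its first occurrence in the window has $k\ge d$, so the output is $\mathcal A$ by (18). Let $p\to\infty$ and then $d\to\infty$. ∎

### F. Proof of Theorem 3

The columns are exchangeable, so (i) implies (ii). In the other two implications we may condition on $\varepsilon$ and assume $|\sigma/\sigma_0-1|\le1/L$, because $n\ge L^4$.

We use the following consequence of Lemma 1(c). Changing $\sigma_0$ by a factor $1+O(1/L)$ and $q_p$ by $O(L^{-1/2})$ changes the sum in (11) by at most a constant factor and an additive $o(1)$. Indeed, terms with $|\beta_j^\dagger|>C\Lambda$ are negligible, and the other arguments move by $O(L^{-1/2})$.

*(iii) implies (i).* Put $\lambda=\lambda_{t_0}$, and let $\nu=\|r(\lambda)\|/\sqrt n$ at the fixed matrix of Lemma 3. Since $\bar F(t_0)=2(p-s)\bar\Phi(\lambda/\nu)$ lies in $[1,C]$, we have $\lambda/\nu=q_p+O(L^{-1/2})$. Expanding $\|r\|^2$ and using Lemma 2(a) gives
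$$n|\nu^2-\sigma^2|\le C\sigma^2(s+L)+C\lambda^2s',$$
where $s'$ counts the indices with $T_\lambda(\beta_j^\dagger)\ne\beta_j^\dagger$.

We claim that $s'\le n/L^2$. This is immediate under the first alternative. Under the second, each counted index has $|\beta_j^\dagger|<\gamma\lambda$, and $\nu=(1+O(\delta))\sigma$. Each therefore contributes at least $p^{-(\gamma-1+C\delta)^2-o(1)}$ to (11). For small $\delta$ this gives $s'\le p^\alpha/L^2$.

Hence $\nu=\sigma_0(1+O(1/L))$, and (11) implies
$$\mu_0=1/p+\sum_{j\in\mathcal A}\bar\Phi\big((|\beta_j^\dagger|-\lambda)/\nu\big)\to0.$$
Steps 2–5 of Appendix E give (i).

*(ii) implies (iii).* Suppose the sum in (11) is bounded below along a subsequence. Given $\varepsilon$, the $z_j$ are independent $N(\beta_j^\dagger,\sigma^2)$. With probability bounded below, both of the following occur:

- some signal $j$ has $\operatorname{sign}(\beta_j^\dagger)z_j\le\sigma q_p$;
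- there are null scores of both signs with magnitude above $\sigma(q_p+1/q_p)$.

Choose such a null $i$ whose score has the sign of $\beta_j^\dagger$. Outside a negligible event, $|\beta_j^\dagger|\le C\Lambda$ and $\|X_j-X_i\|^2=2+O(\sqrt{L/n})$. Moving the coefficient from position $j$ to position $i$ changes the squared residual norm by
$$2\beta_j^\dagger(X_j-X_i)^T\varepsilon+(\beta_j^\dagger)^2\|X_j-X_i\|^2=2|\beta_j^\dagger|\big(\operatorname{sign}(\beta_j^\dagger)(z_j-z_i)+O(\sigma/L)\big)<0 .$$
Call a placement of the coefficients *improvable* if moving one of them to a vacant position increases the likelihood. We have shown that the true placement is improvable with probability bounded below.

Fix the data and the output $B$ of any selector. Map each improvable placement with support $B$ to one of its improvements. The image has support different from $B$. The map is injective, since the coefficient outside $B$ must have come from the only vacant position in $B$.

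The prior on placements is uniform. So the improvable placements with support $B$ have posterior mass at most the posterior probability of an error. Averaging gives
$$\Pr(\text{improvable})\le2\Pr(\text{error}),$$
and (ii) fails. ∎

### G. Proof of Theorem 4

Put $k=\lfloor p^{1/4}\rfloor$. All our examples have $s\in\{k,k+1\}$ and coefficients of order $\sqrt L$. We first record three facts.

First, Appendix D gives $\|\beta_t-\beta^\dagger\|_1\le Cm\lambda_t$, and the entries of $G-I$ are $O(\sqrt{L/n})$. Hence $\|u(\beta_t)-z\|_\infty=o(\lambda_t/L)$ with probability tending to one. So if $i\le m$ and $\Gamma_i>2/L$, the $i$ largest scores form a path model.

Second, with probability tending to one, adding a null $j$ to $\mathcal A$ lowers RSS by $z_j^2+o(1)$, and removing a signal $j$ raises it by $z_j^2+o(1)$. Indeed, let $\Pi$ project onto the columns in $\mathcal A\setminus\{j\}$. The change is
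$$\big(X_j^T(I-\Pi)y\big)^2/\|(I-\Pi)X_j\|^2,$$
while $\|\Pi X_j\|^2=O(sL/n)$ and $\|\Pi\varepsilon\|^2=O(sL)$. The same increments hold for $n\log\mathrm{RSS}$, since $\mathrm{RSS}(\mathcal A)/n=1+o(1/L)$.

Third, let $Z_{(1)},Z_{(2)}$ be the two largest of $i$ independent standard normal variables. As $i\to\infty$, the pair $q_i(Z_{(1)}-q_i,\,Z_{(2)}-q_i)$ converges in law to the two largest points of a Poisson process with intensity $e^{-x}dx$ [28]. For absolute values the intensity doubles.

Now put $H_p=\mathrm{pen}_p(k+1)-\mathrm{pen}_p(k)$.

*(a)* Suppose $H_p-q_p^2$ is bounded above along a subsequence. Take $k$ coefficients equal to $10\sqrt L$. With probability bounded below, the largest null has $z_j^2>H_p+1$ and $\Gamma_{k+1}>2/L$. Then $\mathcal A\cup\{j\}$ is a candidate and beats $\mathcal A$.

Otherwise $H_p-q_p^2\to\infty$. Choose $\omega\to\infty$ with $\omega=o(H_p-q_p^2)$ and $\omega\le L^{1/4}$. Take $k+1$ coefficients equal to $q_p+q_{k+1}+\omega/\sqrt L$. The smallest signal score has $z_j^2=q_p^2+O_P(\omega)<H_p-1$. Also $\Gamma_k>2/L$ with probability bounded below. Then $\mathcal A\setminus\{j\}$ is a candidate and beats $\mathcal A$.

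Both sequences satisfy (11), so voting is consistent for them.

*(b)* Suppose $H_p\le1.5KL$ along a subsequence. Let $X_j\sim N(0,\Omega/n)$, where $\Omega$ is diagonal with first entry $K$ and other entries $(n-K)/(n-1)$. Take $\varepsilon=\sqrt n\,e_1$ and $k$ coefficients equal to $10\sqrt{KL}$. The null scores have variance $K$, so the largest has $z_j^2=(2+o_P(1))KL$. The criterion overfits as in (a). At $\lambda=4\sqrt{KL}$, Lemma 2(b) shows that $\Pr(\mathcal O)\to1$, so Theorem 2 applies.

Otherwise $H_p>1.5KL$ eventually. Take the Gaussian model with $k+1$ coefficients equal to $\sqrt{KL}$. The criterion underfits as in (a), and (11) holds. ∎

### H. Proof of Proposition 1

Work on the events of Appendix E. For $t\le t_0-d$ no index is displaced, so Lemma 2(b) gives
$$\#\{j:|z_j|>(1+C\delta)\lambda_t\}\le|A_t|\le\#\{j:|z_j|>(1-C\delta)\lambda_t\}.$$
At time $t_0+d$, all signals and at least one null have $|w_j|>\lambda_{t_0+d}$. Thus $|z|_{(s+1)}\ge(1-C\delta)\lambda_{t_0+d}$.

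It follows that each size $1\le k\le s$ occurs $L\Gamma_k+O(\delta L+d)$ times up to time $t_0-d$, and no larger size occurs by then. By Step 3 of Appendix E, each size occurs at most $2d+1$ times afterwards. Take $\delta$ small, let $p\to\infty$, and then let $d\to\infty$. ∎
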